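# The Unique Universal Discriminator Loss Function for Dual-Objective Generative Adversarial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathcal L_\alpha$-GAN of Veiner, Alajaji and Gharesifard pairs a generator loss from a large family with any canonical discriminator loss. For an unrestricted discriminator, the choice of canonical loss is immaterial, and the generator minimizes a Jensen-$f$-divergence. We ask whether some canonical loss keeps the data distribution optimal for the whole family when the discriminator has limited capacity. It is shown that, for sigmoid outputs, exactly one does: the loss $-\mathrm{Ein}(t)$, where $t$ is the margin and $\mathrm{Ein}(t)=\int_0^t(1-e^{-s})\,ds/s$. Under this loss, every generator objective in the family is an exact $f$-divergence at every critical point of the discriminator. Every other analytic canonical loss fails on every fixed network, and for every finitely supported data distribution with enough points that the network distinguishes. For cross-entropy and a network with $p$ parameters, $p+1$ points suffice, and this is sharp. Finally, for each canonical loss, the discriminator classes that avoid the failure are described by invariance under an explicit flow.

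## 1 Introduction

A generative adversarial network (GAN) [5] fits a generated distribution $P_{\mathbf g}$ to a data distribution $P_{\mathbf x}$ with the help of a classifier $D$, the discriminator. In the original VanillaGAN, the two networks optimize one objective in opposite directions. Dual-objective GANs, such as LSGAN [8], L$k$GAN [1] and $(\alpha_D,\alpha_G)$-GAN [14], give each network its own loss.

Veiner, Alajaji and Gharesifard [13] brought several of these systems together in the $\mathcal L_\alpha$-GAN. They call a discriminator loss *canonical* if its unrestricted optimizer is $D^*=P_{\mathbf x}/(P_{\mathbf x}+P_{\mathbf g})$. They prove that, at $D^*$, each generator loss in their family reduces to a Jensen-$f$-divergence and is therefore minimized by $P_{\mathbf g}=P_{\mathbf x}$. Their theorem treats all canonical losses alike. Their experiments, however, give different results for the cross-entropy and least squares discriminators. A finite network usually cannot represent $D^*$, and two canonical losses then select different discriminators.

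Restricted discriminators are well understood for zero-sum GANs. Liu *et al.* [7] and Zhang *et al.* [16] showed that $P_{\mathbf x}$ remains a minimizer and that the minimizers are described by moment matching. These results rely on the generator's objective being a supremum over the discriminator class, which it no longer is when there are two objectives. For dual-objective GANs, Welfert *et al.* [14] prove equilibrium results at sufficiently large capacity and estimation error bounds at finite capacity. The bounds compare a learned generator with the best generator for the same objective. They do not show that this objective favours $P_{\mathbf x}$.

The aim of this paper is to determine which canonical losses preserve the conclusion of [13] at finite capacity, for all of its generator losses at once. We find that there is such a loss and that it is unique (Theorem 1 and Corollary 1). Uniqueness follows from a characterization of the discriminator classes that suit a given loss (Theorem 2). For analytic losses, uniqueness holds even when the architecture and the data distribution are both fixed in advance (Theorem 3). To our knowledge, the loss and these characterizations are new.

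The idea of choosing a proper loss so that its first-order conditions enforce a desired identity appears in Zhao's work on covariate balance [17]; see also [10] for losses tailored to a downstream task. The identities and losses there differ from ours. Błasiok *et al.* [2] relate calibration to optimality under post-processing. In our problem, a single one-parameter family of post-processing maps is decisive.

The paper proceeds as follows. Section 2 reduces the question to the sign of one expectation. Section 3 proves the main results and applies them to the VanillaGAN and LSGAN discriminators. Section 4 gives an explicit example, and Section 5 concludes.

## 2 Preliminaries

Let $\mathcal X\subseteq\mathbb R^d$ be a Borel set with at least two points, and let $P_{\mathbf x},P_{\mathbf g}$ be probability measures on it. A *logit* is a bounded Borel function $h:\mathcal X\to\mathbb R$. It defines the discriminator $D=\sigma(h)$, where $\sigma(t)=1/(1+e^{-t})$.

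Let $P$ be the law of $(X,Y)$, where $Y$ is a fair bit, $X\sim P_{\mathbf x}$ given $Y=1$, and $X\sim P_{\mathbf g}$ given $Y=0$. Unmarked expectations are under $P$. Set
$$T=(2Y-1)h(X),\qquad U=2\sigma(T).$$
Thus $T$ is the margin, and $U/2$ is the probability assigned to the correct label. Checking the two values of $Y$ gives
$$1-\frac1U=\frac{1-e^{-T}}2=\sinh(h(X))\,\big(Y-D(X)\big).\tag{1}$$

**Definition 1.** A function $f:[0,2]\to\mathbb R$ is **admissible** if it is continuous, convex, strictly convex at $1$, and satisfies $f(0)\le0=f(1)$. Writing $D_f(\mu\|\nu)=\int f(d\mu/d\nu)\,d\nu$, the **Jensen-$f$-divergence** [13] is
$$\mathrm{JD}_f(P_{\mathbf x}\|P_{\mathbf g})=\frac12D_f\Big(P_{\mathbf x}\Big\|\frac{P_{\mathbf x}+P_{\mathbf g}}2\Big)+\frac12D_f\Big(P_{\mathbf g}\Big\|\frac{P_{\mathbf x}+P_{\mathbf g}}2\Big).$$

The generator losses of [13] have the form
$$\mathcal L(1,u/2)=\mathcal L(0,1-u/2)=a\big(b-f(u)/u\big),$$
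with $f$ admissible; the condition $f(0)\le0$ comes from $\mathcal L\ge0$. We take $a>0$, as in all the examples of [13], since for $a<0$ the generator would maximize the divergence. The generator minimizes
$$-2\,\mathbb E[\mathcal L(Y,D(X))]=2aJ_f(h)-2ab,\qquad J_f(h):=\mathbb E\Big[\frac{f(U)}U\Big].$$
In this notation, [13, Theorem 1] states that $J_f(h)=\mathrm{JD}_f(P_{\mathbf x}\|P_{\mathbf g})$ when $\sigma(h)=D^*$. For example, the $\alpha$-loss generator with $\alpha>1/2$ corresponds to the admissible function
$$f_\alpha(u)=\frac{\alpha}{\alpha-1}\big(u^{2-1/\alpha}-u\big),\qquad f_1(u)=u\log u.$$

The discriminator has a loss $\ell$ and maximizes $V_D(h)=-2\,\mathbb E[\ell(Y,\sigma(h(X)))]$.

**Definition 2.** The loss $\ell$ is **canonical** if, for some $C^1$ function $w:\mathbb R\to(0,\infty)$,
$$-\frac{d}{dt}\ell(y,\sigma(t))=w(t)\,(y-\sigma(t)),\qquad y\in\{0,1\}.\tag{2}$$
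It is **analytic** if $w$ is real analytic. Two canonical losses are **equivalent** if their weights $w$ are proportional. We set
$$\chi(t)=\frac{\sinh t}{w(t)}.$$

Equation (2) is the standard weight representation of a proper loss [11]. For a $C^2$ loss such that $\ell(1,\cdot)$ has negative derivative, it says exactly that $D^*$ is the unrestricted optimizer. Symmetry of $\ell$ is not assumed. Table 1 lists the two losses used in [13] and the one introduced below.

**Table 1.** Examples of canonical losses. In each, $\ell(0,\sigma(t))=\ell(1,\sigma(-t))$.

| Loss | $\ell(1,\sigma(t))$ | $w(t)$ | $\chi(t)$ |
|---|---|---|---|
| Cross-entropy | $-\log\sigma(t)$ | $1$ | $\sinh t$ |
| Least squares | $\frac12(1-\sigma(t))^2$ | $1/(2+2\cosh t)$ | $2\sinh t+\sinh2t$ |
| Exponential integral | $-\mathrm{Ein}(t)$ | $2\sinh(t)/t$ | $t/2$ |

**Definition 3.** Let $\mathcal H$ be a class of logits. A **best response** is a maximizer of $V_D$ over $\mathcal H$. The pair $(\ell,\mathcal H)$ is **faithful** if $J_f(h)\ge0$ for all $P_{\mathbf x},P_{\mathbf g}$, every best response $h$ and every admissible $f$.

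The class $\mathcal H$ is **star-shaped** if $sh\in\mathcal H$ whenever $h\in\mathcal H$ and $s\in[0,1]$. The loss $\ell$ is **universal** if $(\ell,\mathcal H)$ is faithful for every star-shaped $\mathcal H$.

Suppose that $0\in\mathcal H$ and $P_{\mathbf g}=P_{\mathbf x}$. By (2), every best response vanishes almost everywhere (a.e.), so $J_f=0$. Faithfulness therefore means that no generator loss prefers another distribution to the data. A network with an affine output layer gives a star-shaped class, and this remains true under norm bounds on its weights.

We next show that faithfulness depends only on the quantity
$$\Phi(h):=\mathbb E\Big[1-\frac1U\Big]=\frac12\,\frac{d}{ds}V_D\big(h+s\chi(h)\big)\Big|_{s=0},\tag{3}$$
where the second equality follows from (1) and (2).

**Lemma 1.** *Let $m_\pm=\mathbb E[(1-1/U)_\pm]$, so that $\Phi(h)=m_+-m_-$.*

1. *If $\Phi(h)\ge0$, then every admissible $f$ satisfies*
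$$J_f(h)\ge f(1+m_+)+f(1-m_-)\ge0,$$
*and $J_f(h)=0$ if and only if $h(X)=0$ almost surely.*
2. *If $\Phi(h)<0$, then there is $\alpha_0>1/2$ such that $J_{f_\alpha}(h)<0$ for all $\alpha\in(1/2,\alpha_0)$.*

**Proof.** If $\Phi(h)\ge0$, then
$$\nu(A)=\mathbb E\big[\mathbf 1_{\{U\in A\}}/U\big]+\Phi(h)\mathbf 1_{\{1\in A\}}$$
is a probability measure on $[0,2]$. It satisfies $J_f(h)=\int f\,d\nu$ and $m_\pm=\int(u-1)_\pm\,d\nu$. Write
$$f(u)=f\big(1+(u-1)_+\big)+f\big(1-(u-1)_-\big).$$
Jensen's inequality, applied to each term, gives the first bound.

Strict convexity at $1$ gives $f(1+x)+f(1-x)>0$ for $x\in(0,1]$. Since $f\le0$ on $[0,1]$, it follows that $f$ is positive on $(1,2]$, and hence strictly increasing on $[1,2]$. As $m_+\ge m_-$, the bound is positive unless $m_+=m_-=0$, that is, unless $U=1$ almost surely. In that case $J_f(h)=0$.

For the second claim, $f_\alpha(u)/u\to1-1/u$ as $\alpha\downarrow1/2$, uniformly on compact subsets of $(0,2]$. Hence $J_{f_\alpha}(h)\to\Phi(h)$. ∎

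## 3 Main Results

A discriminator can always rescale its logit through its last layer. By (3), this controls $\Phi$ when $\chi$ is linear, which leads to the following loss.

**Definition 4.** The **exponential integral loss** is
$$\ell_{\rm Ein}(y,\hat y)=-\mathrm{Ein}\Big((2y-1)\log\frac{\hat y}{1-\hat y}\Big),\qquad \mathrm{Ein}(t)=\int_0^t\frac{1-e^{-s}}s\,ds.$$

By (1), it satisfies (2) with $w(t)=2\sinh(t)/t$, so it is canonical and analytic. It is strictly convex in the logit, because $\mathrm{Ein}'(t)=\int_0^1e^{-st}ds$ is strictly decreasing. It is not bounded below, since $\mathrm{Ein}(t)\sim\log t$ as $t\to\infty$.

**Theorem 1.** *Let $\ell=\ell_{\rm Ein}$, let $f$ be admissible, and let $P_{\mathbf x},P_{\mathbf g}$ be arbitrary.*

1. *Let $\mathcal H$ be star-shaped, and let $\Omega:\mathcal H\to[0,\infty)$ satisfy $\Omega(sh)\le\Omega(h)$ for $s\in[0,1]$. Every maximizer $h$ of $V_D-\Omega$ has $J_f(h)\ge0$, with equality if and only if $D(X)=1/2$ almost surely. In particular, $\ell_{\rm Ein}$ is universal.*

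2. *If $\frac d{ds}V_D(sh)|_{s=1}=0$, then $dQ_h=U^{-1}dP$ defines a probability measure, and*
$$J_f(h)=D_f(P\|Q_h)=\frac12D_f\Big(P_{\mathbf x}\Big\|\frac{P_{\mathbf x}}{2D}\Big)+\frac12D_f\Big(P_{\mathbf g}\Big\|\frac{P_{\mathbf g}}{2(1-D)}\Big).\tag{4}$$

3. *If $h$ is a critical point of $V_D$ on a vector space $\mathcal U$ of logits, then*
$$J_f(h)\ge f\Big(1+\frac\delta3\Big)+f\Big(1-\frac\delta3\Big),\qquad \delta=\frac12\sup_{u\in\mathcal U,\ |u|\le1}\big|\mathbb E_{P_{\mathbf x}}u-\mathbb E_{P_{\mathbf g}}u\big|.$$

**Proof.** We have $V_D(h)=2\,\mathbb E[\mathrm{Ein}(T)]$, so
$$\frac d{ds}V_D(sh)\Big|_{s=1}=2\,\mathbb E[1-e^{-T}]=4\Phi(h).\tag{5}$$

In part 1, $V_D(h)-V_D(sh)\ge\Omega(h)-\Omega(sh)\ge0$ for $s\in[0,1]$. Hence $\Phi(h)\ge0$, and Lemma 1 applies.

In part 2, (5) gives $\mathbb E[1/U]=1$. Thus $Q_h$ is a probability measure with $dP/dQ_h=U$, and $D_f(P\|Q_h)=\mathbb E[f(U)/U]$. Conditioning on $Y$ gives the last expression in (4).

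In part 3, $h\in\mathcal U$, so (5) gives $m_+=m_-$. Criticality also gives $\mathbb E[(2Y-1)u(X)\mathrm{Ein}'(T)]=0$ for $u\in\mathcal U$. Therefore, if $|u|\le1$,
$$\begin{aligned}
\frac12\big|\mathbb E_{P_{\mathbf x}}u-\mathbb E_{P_{\mathbf g}}u\big|&=\big|\mathbb E[(2Y-1)u(X)(1-\mathrm{Ein}'(T))]\big|\\
&\le\mathbb E|1-\mathrm{Ein}'(T)|\overset{(a)}\le2m_++m_-=3m_+,
\end{aligned}$$
where (a) follows from (1) and the bounds

- $e^{-t}\le\mathrm{Ein}'(t)\le1$ for $t\ge0$;
- $1\le\mathrm{Ein}'(t)\le(1+e^{-t})/2$ for $t\le0$, by convexity of $s\mapsto e^{-st}$.

The claim now follows from Lemma 1, since $f(1+x)+f(1-x)$ is nondecreasing on $[0,1]$. ∎

**Remark 1 (Relation to the Jensen-$f$-divergence).** When $D=D^*$, both reference measures on the right of (4) equal $(P_{\mathbf x}+P_{\mathbf g})/2$, and (4) becomes the formula of [13]. Parts 2 and 3 need no global optimization. They hold at every critical point of $V_D$ in the last-layer weights, with $\mathcal U$ the span of the last hidden features. Part 1 covers weight decay and the simplified gradient penalty of [13], which is quadratic in the logit.

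**Remark 2 (The minimizers).** Let $\mathcal H=-\mathcal H$ be star-shaped and let $\Omega=0$. Since $\mathrm{Ein}'(0)=1$ and $\mathrm{Ein}(t)<t$ for $t\ne0$, best responses vanish a.e. exactly when $\mathbb E_{P_{\mathbf x}}u=\mathbb E_{P_{\mathbf g}}u$ for all $u\in\mathcal H$. The moment matching description of [7] therefore extends to every $\mathcal L_\alpha$-GAN whose discriminator uses $\ell_{\rm Ein}$.

### 3.1 Faithful Discriminator Classes

The converse results rest on a construction that makes a prescribed logit the best response. Fix a canonical loss and distinct points $x_1,\dots,x_N$, and let
$$S=\{(h(x_1),\dots,h(x_N)):h\in\mathcal H\}\subseteq\mathbb R^N.\tag{6}$$
Scalar functions act on vectors coordinatewise. If $P_{\mathbf x}$ and $P_{\mathbf g}$ are carried by these points, with masses $\pi_i$ and $q_i$, then the discriminator maximizes
$$F(\zeta)=\sum_iF_i(\zeta_i),\qquad F_i(t)=-\pi_i\ell(1,\sigma(t))-q_i\ell(0,\sigma(t)),$$
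over $\zeta\in S$. We call $n\in\mathbb R^N$ a *normal* to $S$ at $z\in S$, with constant $C$, if
$$\langle n,\zeta-z\rangle\le C\|\zeta-z\|_2^2\qquad\text{for all }\zeta\in S.$$

**Lemma 2.** *Let $n$ be a normal to $S$ at $z$ with constant $C$. Let $\pi$ be a positive probability vector, and suppose that $|z_i|\le B$ and $\pi_i\ge e^{-B}$ for all $i$. Set*
$$q_i=\pi_ie^{-z_i}-\varepsilon r_i,\qquad r_i=\frac{n_i}{w(z_i)\sigma(z_i)}.$$
*There are $c,\varepsilon_0>0$, depending only on $w,n,C,B$, such that for $0<\varepsilon<\varepsilon_0$ all $q_i$ are positive and*
$$F(\zeta)\le F(z)-c\min\{1,\|\zeta-z\|_\infty^2\},\qquad\zeta\in S.\tag{7}$$
*If moreover $\sum_iq_i=1$, then the best responses to $(\pi,q)$ are exactly the logits in $\mathcal H$ with values $z$, and they satisfy*
$$\Phi(h)=\frac\varepsilon2\langle n,\chi(z)\rangle.\tag{8}$$

**Proof.** All constants below depend only on $w,n,C,B$. Positivity of $q$ is clear for small $\varepsilon$. By (2),
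$$F_i'(t)=w(t)\sigma(t)\big[\pi_i(e^{-t}-e^{-z_i})+\varepsilon r_i\big].\tag{9}$$
The function $w\sigma$ is Lipschitz and bounded away from zero on $[-B-1,B+1]$. Integrating (9), we find $c>0$ such that, for small $\varepsilon$,
$$F_i(t)-F_i(z_i)\le\varepsilon n_i(t-z_i)-2c(t-z_i)^2,\qquad|t-z_i|\le1.\tag{10}$$
If $\zeta\in S$ and $\|\zeta-z\|_\infty\le1$, summing (10) gives
$$F(\zeta)-F(z)\le(\varepsilon C-2c)\|\zeta-z\|_2^2.$$

Suppose instead that $\|\zeta-z\|_\infty>1$. For small $\varepsilon$, (9) shows that $F_i$ increases on $(-\infty,z_i-1]$ and decreases on $[z_i+1,\infty)$. Clipping each $\zeta_i$ to $[z_i-1,z_i+1]$ therefore does not decrease $F$. Applying (10) to the clipped vector gives
$$F(\zeta)-F(z)\le\varepsilon\|n\|_1-2c.$$
The two cases prove (7).

Finally, by (1),
$$\Phi(h)=\frac14\sum_i\big[\pi_i(1-e^{-z_i})+q_i(1-e^{z_i})\big]=\frac\varepsilon4\sum_ir_i(e^{z_i}-1).$$
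This is (8), since $(e^t-1)/\sigma(t)=2\sinh t$. ∎

Define the *flow* of the loss by
$$\partial_s\varphi_s(t)=-\chi(\varphi_s(t)),\qquad\varphi_0(t)=t.$$
Since $\chi$ is $C^1$ and has the sign of its argument, the flow exists for all $s\ge0$ and preserves signs. Call a logit *two-sided* if it takes both signs, so that it labels some points as real and others as generated.

**Theorem 2.** *Let $\ell$ be canonical and let $\mathcal H$ be compact in the supremum norm. The following are equivalent.*

1. *For all $P_{\mathbf x},P_{\mathbf g}$ and all admissible $f$, every two-sided best response has $J_f(h)\ge0$.*
2. *For every two-sided $h\in\mathcal H$ and every $s\ge0$, we have $\varphi_s\circ h\in\mathcal H$.*

**Proof.** Assume statement 2, and let $h$ be a two-sided best response. Then $V_D(\varphi_s\circ h)\le V_D(h)$ for $s\ge0$. By (3), the derivative of the left side at $s=0$ is $-2\Phi(h)$. Hence $\Phi(h)\ge0$, and Lemma 1 gives statement 1.

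Now assume statement 1 and fix a two-sided $h\in\mathcal H$. Take any finite set of points on which $h$ has both signs, and form the compact set $S$ in (6). We claim that
$$\langle n,\chi(z)\rangle\ge0\quad\text{whenever $z\in S$ has both signs and $n$ is a normal at $z$.}\tag{11}$$
Indeed, there are positive probability vectors $\pi^-,\pi^+$ with
$$\sum_i\pi_i^-e^{-z_i}<1<\sum_i\pi_i^+e^{-z_i}.$$
Lemma 2 applies uniformly on the segment between them. For small $\varepsilon$, the intermediate value theorem gives a $\pi$ on this segment with $\sum_iq_i=1$. Then (8) and Lemma 1 yield (11).

We now follow Bony's invariance argument [3]. Let $z(s)=(\varphi_s(h(x_i)))_i$ and $\rho(s)=\operatorname{dist}(z(s),S)^2$. Suppose that $\rho(s_0)=0$. For $s$ near $s_0$, a nearest point $y\in S$ to $z(s)$ has both signs, and $n=z(s)-y$ is a normal at $y$ with constant $1/2$. The upper right derivative of $\rho$ at $s$ is thus at most
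$$-2\langle n,\chi(z(s))\rangle\overset{(11)}\le2\langle n,\chi(y)-\chi(z(s))\rangle\le2L\rho(s),$$
where $L$ is a local Lipschitz constant of $\chi$. By Grönwall's inequality, $\rho$ vanishes on a right neighbourhood of $s_0$. Since $\rho$ is continuous and $\rho(0)=0$, it vanishes for all $s\ge0$.

Hence $\varphi_s\circ h$ agrees on each finite set with some member of $\mathcal H$. By compactness and the finite intersection property, it belongs to $\mathcal H$. ∎

**Corollary 1.** *A canonical loss is universal if and only if it is equivalent to $\ell_{\rm Ein}$.*

*Moreover, no canonical loss that is bounded below becomes universal under another output activation $\sigma\circ\kappa$, where $\kappa$ is an increasing $C^1$ diffeomorphism of $\mathbb R$ with $\kappa(0)=0$. That is, $(\ell,\{\kappa\circ h:h\in\mathcal H\})$ is unfaithful for some star-shaped $\mathcal H$.*

**Proof.** Sufficiency is Theorem 1. Suppose that $\ell$ is universal under the activation $\sigma\circ\kappa$. Let $h_0$ take exactly two values $t_1<0<t_2$, and apply Theorem 2 to the class $\{\kappa(\lambda h_0):0\le\lambda\le1\}$. It shows that
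$$\frac{\kappa^{-1}(\varphi_s(\kappa(t_1)))}{t_1}=\frac{\kappa^{-1}(\varphi_s(\kappa(t_2)))}{t_2},\qquad s\ge0.$$
Differentiate at $s=0$ and vary $t_1,t_2$. This gives $\chi(\kappa(t))=ct\kappa'(t)$ for a constant $c>0$.

If $\kappa$ is the identity, then $\chi$ is linear and $\ell$ is equivalent to $\ell_{\rm Ein}$. In general, (1) and (2) give
$$-\frac d{dt}\ell\big(1,\sigma(\kappa(t))\big)=\frac{1-e^{-\kappa(t)}}{2ct}.$$
The right side is not integrable at $+\infty$, so $\ell$ is unbounded below. ∎

### 3.2 Fixed Networks and Fixed Data

Corollary 1 leaves open that another loss could succeed on a large network, or on the particular data at hand. We now show that it cannot, once the data has enough points.

**Definition 5.** A **network with $p\ge1$ parameters** is a class of logits $\mathcal H=\{h_\theta:\theta\in\mathbb R^p\}$ such that:

- $\lambda h+b\in\mathcal H$ for all $h\in\mathcal H$ and $\lambda,b\in\mathbb R$;
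- for each $x$, the map $\theta\mapsto h_\theta(x)$ is definable, with real parameters, in the real exponential field $\mathbb R_{\exp}$.

The second condition holds for any finite composition of arithmetic operations, maxima, exponentials and logarithms. The definition thus covers dense, convolutional and attention networks with ReLU, leaky ReLU, sigmoid or tanh units and an affine last layer. It includes the discriminators of [13], with dropout switched off.

We use the following published facts.

**Proposition 1** ([15] and [12, Section 4]). *The structure $\mathbb R_{\exp}$ is o-minimal. Consequently, every definable set is a finite disjoint union of definable embedded $C^2$ submanifolds, definable maps do not increase dimension, and $\dim(\overline A\setminus A)<\dim A$ for every nonempty definable $A$.*

**Theorem 3.** *Let $\ell$ be an analytic canonical loss that is not equivalent to $\ell_{\rm Ein}$. For each $p$, there is an integer $N_0=N_0(\ell,p)$ with the following property.*

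*Let $\mathcal H$ be any network with $p$ parameters. Let $P_{\mathbf x}$ be any finitely supported distribution on whose support some member of $\mathcal H$ takes at least $N_0$ distinct values. Then there are a distribution $P_{\mathbf g}$ with the same support and a number $\alpha_0>1/2$ such that a best response $h$ exists, is unique on that support, and satisfies*
$$J_{f_\alpha}(h)<0\qquad\text{for all }\alpha\in(1/2,\alpha_0).$$
*Each of these generators strictly prefers $P_{\mathbf g}$ to $P_{\mathbf x}$.*

**Proof.** If $\chi$ is a polynomial, set $N_0=p+1$. Otherwise, by analyticity, infinitely many derivatives of $\chi$ at $0$ are nonzero. Let $k_0<\dots<k_p$ be the first $p+1$ orders of such derivatives, and set $N_0=k_p+1$.

Let $P_{\mathbf x}$ have masses $\pi_i>0$ at $x_1,\dots,x_N$, and form $S$ as in (6). Suppose that no $P_{\mathbf g}$ as in the statement exists.

*Step 1: regular points.* Call $z\in S$ regular if, in a neighbourhood of $z$, the set $S$ is an embedded $C^2$ submanifold of dimension at most $p$. Write $\mathcal T_z$ for its tangent space.

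Regular points are dense in $S$. To see this, intersect $S$ with an open ball that meets it, decompose the intersection by Proposition 1, and take a piece of the largest dimension. The closures of the other pieces meet this piece in a set of smaller dimension. Its remaining points are regular.

Let $\mathcal M$ be the set of regular points with at least $N_0$ distinct coordinates. It is relatively open in $S$, and it is nonempty by hypothesis and density. For $\lambda\ne0$, the map $z\mapsto\lambda z+b\mathbf 1$ sends $S$ onto itself. It therefore preserves $\mathcal M$, and
$$\mathcal T_{\lambda z+b\mathbf 1}=\mathcal T_z,\qquad\mathbf 1\in\mathcal T_z.\tag{12}$$

*Step 2: a tangency condition.* Let $z\in\mathcal M$ satisfy $\sum_i\pi_ie^{-z_i}=1$. We claim that $\chi(z)\in\mathcal T_z$.

If not, choose $n\perp\mathcal T_z$ with $\langle n,\chi(z)\rangle<0$. Since $S$ is $C^2$ near $z$, the inequality defining a normal holds near $z$. After enlarging the constant, it holds on all of $S$. By translation invariance, $n$ is a normal at each $z+b\mathbf 1$, with the same constant.

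Apply Lemma 2 at $z+b\mathbf 1$ for $|b|\le1$. The sum $\sum_iq_i=e^{-b}+O(\varepsilon)$ is continuous in $b$, and the error term is uniform. It therefore equals $1$ at some $b_\varepsilon$, with $b_\varepsilon\to0$ as $\varepsilon\to0$. For small $\varepsilon$, we obtain a distribution $P_{\mathbf g}=q$ whose best response is unique on the support and has
$$\Phi(h)=\frac\varepsilon2\langle n,\chi(z+b_\varepsilon\mathbf 1)\rangle<0.$$
By Lemma 1, this contradicts our assumption and proves the claim.

For an arbitrary $z\in\mathcal M$, put $\beta(\lambda)=\log\sum_i\pi_ie^{-\lambda z_i}$. The claim applies to $\lambda z+\beta(\lambda)\mathbf 1$ for every $\lambda\ne0$. By (12) and continuity,
$$\chi\big(\lambda z+\beta(\lambda)\mathbf 1\big)\in\mathcal T_z\qquad\text{for all }\lambda\in\mathbb R.\tag{13}$$

*Step 3: the case where $\chi$ is not a polynomial.* Fix $z\in\mathcal M$ and define
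$$R_k(t)=\frac{\partial^k}{\partial\lambda^k}\chi\big(\lambda t+\beta(\lambda)\big)\Big|_{\lambda=0}.$$
Since $\beta(0)=0$, the chain rule shows that $R_k$ is a polynomial of degree at most $k$ whose coefficient of $t^k$ is $\chi^{(k)}(0)$. Thus $R_{k_0},\dots,R_{k_p}$ are linearly independent and have degree less than $N_0$. As $z$ has at least $N_0$ distinct coordinates, the $p+1$ vectors $R_{k_j}(z)$ are linearly independent.

Differentiating (13) shows that all of these vectors lie in $\mathcal T_z$. This contradicts $\dim\mathcal T_z\le p$.

*Step 4: the case where $\chi$ is a polynomial.* Since $\chi$ has the sign of its argument and is not linear, its degree is at least $3$.

We first show that $\chi(z)\in\mathcal T_z$ for every $z\in\mathcal M$. Let $n\perp\mathcal T_z$. By (13), the polynomial
$$R(\lambda,b)=\langle n,\chi(\lambda z+b\mathbf 1)\rangle$$
vanishes on the graph of $\beta$. Let $z_*=\min_iz_i$ and $\pi_*=\sum_{i:z_i=z_*}\pi_i$. Since $z$ is not constant, the function
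$$\eta(\lambda)=\beta(\lambda)+\lambda z_*-\log\pi_*$$
is positive and decays exponentially as $\lambda\to+\infty$. Expand
$$R(\lambda,\eta-\lambda z_*+\log\pi_*)=\sum_jc_j(\lambda)\eta^j,$$
where the $c_j$ are polynomials. Suppose that $c_{j_0}$ is the first nonzero one. Substituting $\eta=\eta(\lambda)$ and dividing by $\eta(\lambda)^{j_0}$ gives $c_{j_0}(\lambda)\to0$ as $\lambda\to+\infty$, which is impossible. Hence $R\equiv0$, and in particular $\langle n,\chi(z)\rangle=R(1,0)=0$.

We finish with the argument behind Lie's classification of vector field algebras on the line [9, Chapter 2]. Let $\mathfrak g$ be the vector space of polynomials $g$ such that $g(z)\in\mathcal T_z$ for all $z\in\mathcal M$. It contains $1$ and $\chi$. The Lie bracket of two smooth vector fields tangent to a $C^2$ submanifold is again tangent to it, so $\mathfrak g$ is closed under
$$[g_1,g_2]=g_1g_2'-g_1'g_2.$$
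Since $[1,g]=g'$, the space $\mathfrak g$ contains all derivatives of $\chi$, and hence all polynomials of degree at most $3$. Since $[t^2,t^j]=(j-2)t^{j+1}$, it contains every polynomial.

Thus $\mathcal T_z$ contains $\mathbf 1,z,\dots,z^p$. These vectors are linearly independent, because $z$ has at least $p+1$ distinct coordinates. This again contradicts $\dim\mathcal T_z\le p$. ∎

**Remark 3 (Stability of the failure).** Fix $\alpha\in(1/2,\alpha_0)$. By (7), there is $\gamma>0$ such that $J_{f_\alpha}(h)\le-\gamma$ whenever $h\in\mathcal H$ and $V_D(h)$ is within $\gamma$ of its maximum. The failure thus survives approximate optimization and sufficiently small penalties.

It also does not depend on atoms. Suppose that $\mathcal X$ is a cube, that $h_\theta(x)$ is jointly continuous, and that $\theta$ is confined to a closed ball containing the parameter of a best response. Then $V_D$ and $J_{f_\alpha}$ are weakly continuous in $(P_{\mathbf x},P_{\mathbf g})$, uniformly in $\theta$. The failure therefore holds on a weak neighbourhood of the constructed pair, and this neighbourhood contains pairs of smooth positive densities.

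**Remark 4 (Scope).** Theorem 3 says that some generator losses in the family fail, and others may not. For example, if $\alpha\ge1$, then $f_\alpha(u)/u\ge\log u$. Hence $J_{f_\alpha}(h)\ge0$ at every cross-entropy best response in a class containing $0$.

### 3.3 VanillaGAN and LSGAN Discriminators

We now specialize the results to the two discriminator losses of [13].

**Lemma 3.** *In Theorem 3, one may take $N_0=2p+2$ for the least squares loss and $N_0=p+1$ for the cross-entropy loss. The value $p+1$ cannot be lowered.*

**Proof.** For least squares, Table 1 shows that $\chi^{(k)}(0)\ne0$ exactly when $k$ is odd. Thus $k_p=2p+1$.

For cross-entropy, carry out Steps 1 and 2 with $N_0=p+1$, and fix $z\in\mathcal M$. Choose a nonzero $n\perp\mathcal T_z$ supported on $p+1$ indices at which the $z_i$ are distinct. Then $A(\lambda)=\sum_in_ie^{\lambda z_i}$ is not identically zero.

With $\chi=\sinh$, (13) gives $A(-\lambda)=e^{2\beta(\lambda)}A(\lambda)$. Applying this twice,
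$$A(\lambda)=e^{2\beta(\lambda)+2\beta(-\lambda)}A(\lambda).$$
But $\beta$ is strictly convex with $\beta(0)=0$, so $\beta(\lambda)+\beta(-\lambda)>0$ for $\lambda\ne0$. Hence $A\equiv0$, a contradiction.

For sharpness, the class of all functions on a set of $p$ points is a network with $p$ parameters. Its best response is $D^*$, so $J_f=\mathrm{JD}_f\ge0$. ∎

**Remark 5 (The flows).** Write $v=2D-1$. The cross-entropy flow multiplies $v$ by $e^{-s}$, and the least squares flow multiplies $ve^{-v^2/2}$ by $e^{-4s}$. The flow of $\ell_{\rm Ein}$ multiplies the logit itself by $e^{-s/2}$, which the last layer of a network can do. For cross-entropy, the sufficiency half of Theorem 2 rests on the classical inequality $\mathbb E[W/W^*]\le1$ for the log-optimal wealth $W^*$ and a competing wealth $W$ [4, Section 16.2], with $W^*=U$ and $W=1$.

## 4 An Explicit Example

We illustrate the results with a case that can be solved by hand. Let $h(x)=\lambda x+b$ on $\mathcal X=[-2,2]$, and let
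$$P_{\mathbf x}=\tfrac{392}{417}\,\delta_1+\tfrac{25}{417}\,\delta_{-2},\qquad P_{\mathbf g}=\tfrac{392}{417}\,\delta_{-1}+\tfrac{25}{417}\,\delta_2.$$
The generator uses the $\alpha$-loss with $\alpha=2/3$, so that $J_{f_\alpha}(h)=2\,\mathbb E[1-U^{-1/2}]$. Both cross-entropy and $\ell_{\rm Ein}$ are strictly convex in the logit, so by symmetry their best responses have $b=0$. Put $y=e^\lambda$.

For cross-entropy, the first-order condition is
$$\frac{392}{1+y}=\frac{50y^2}{1+y^2},$$
which gives $y=7$. Then $U$ takes the values $7/4$ and $1/25$, and
$$J_{f_\alpha}(h)=\frac{584-224\sqrt7}{417}\approx-0.021.$$
This $(1,2/3)$-GAN satisfies the conditions on the losses in [13]. Nevertheless, it scores a distribution whose support is disjoint from the data's better than the data itself.

For $\ell_{\rm Ein}$, the first-order condition is $y(y+1)=392/25$. This gives $y\approx3.491$ and $J_{f_\alpha}(h)\approx0.184$. The same network now ranks the two distributions correctly.

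## 5 Conclusion

We showed that canonical discriminator losses are not interchangeable at finite capacity. Up to equivalence, the exponential integral loss is the only one that keeps the data distribution optimal for every $\mathcal L_\alpha$-GAN generator and every star-shaped class of logits. Under it, the Jensen-$f$-divergence formula of [13] extends to an exact $f$-divergence identity at every critical point of the discriminator. Every other analytic canonical loss fails on each fixed network, for all finitely supported data with enough points that the network distinguishes.

As in [13], the results concern the generator's loss evaluated at a trained discriminator. They do not address the convergence of alternating gradient updates, and we have not run image experiments. Further directions include testing $\ell_{\rm Ein}$ in training, estimating $\alpha_0$ for specific architectures, and extending Theorem 3 to every fixed data distribution with a density.
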